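\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amsfonts}

\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\1{\mathsf{1}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Null recurrence and oscillating orbits in two-class retrial systems with lattice retrial times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known stability theory of the two-class retrial system with constant retrial rates allows general service times, but assumes exponential retrial times. We show that it does not extend to general retrial times even qualitatively. Our examples have Poisson inputs and exponential service times with a common rate. Suppose that the load is below one and that exponential retrial times are rounded up to multiples of any sufficiently small $h$. Then there are open sets of retrial rates on which the system is, respectively, ergodic with infinite mean orbit size, null recurrent, and transient with each orbit emptied infinitely often. When both orbits use the same deterministic retrial time, we classify the system for all values of this time but one. At these values the same three regimes appear, and partial stability never occurs.
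\end{abstract}

\noindent\textbf{Key words:} retrial queues, constant retrial rate, lattice retrial times, null recurrence, partial stability

\section{Introduction}

We study a bufferless single-server retrial system with two classes of customers. Class-$k$ customers arrive at Poisson rate $\lambda_k$, and those who find the server busy queue in orbit $k$. The head of a non-empty orbit tries to seize the server at i.i.d.\ intervals, the retrial times, of mean $1/\alpha_k$. General accounts of retrial queues are given in \cite{AG,FT}.

For exponential retrial times and arbitrary class-dependent service times with total load $\rho$, Avrachenkov, Morozov and Nekrasova \cite{AMN} proved that the system is ergodic if and only if
\begin{equation}\label{old}
\rho<\min_{k=1,2}\frac{\alpha_k}{\lambda_k+\alpha_k}.
\end{equation}
Their analysis compares finitely many mean drifts. It leaves room for null recurrence only on the boundary of the region (\ref{old}). Outside this region it reveals partial stability, in which one orbit stays tight while the other diverges. One might expect non-exponential retrial times merely to move the boundaries in this picture. We show that they can change the picture itself, already for exponential service times with a common rate.

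Our retrial times are geometrically distributed multiples of a step $h$. This covers exponential retrial times rounded up to a grid, and fixed timeouts. While both orbits are non-empty, the lag between their timers is constant modulo $h$. An orbit that runs just behind the other one tends to find the server busy. It may therefore grow, and a growing orbit does not empty and so keeps its bad lag. The lag is drawn again only after the other orbit empties, and then the roles are exchanged. The backlog passes back and forth between the orbits, and each passage multiplies it by a random factor.

Section~\ref{sec:desc} describes the system and an explicit condition (S) under which this switching takes place. In Section~\ref{sec:crit} we prove, under (S), necessary and sufficient conditions for ergodicity, recurrence and finiteness of stationary moments (Theorem~\ref{th:crit}). We then show that, for any input rates with $\rho<1$, three regimes occupy open sets of parameters: ergodicity with heavy tails, null recurrence, and transience in which both orbits keep emptying. This holds for rounded exponential retrial times with every sufficiently small $h$ (Theorem~\ref{th:round}), and for equal deterministic retrial times (Theorem~\ref{th:det}). In Section~\ref{sec:part} we show that in the latter case there is no partial stability, except possibly at one value of $h$. Section~\ref{sec:comp} compares our results with known ones. Section~\ref{sec:ex} gives explicit null recurrent and transient examples that satisfy (\ref{old}).

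Let us indicate the closest earlier work. With exponential retrials, (\ref{old}) was found in \cite{ANY} for a common exponential service time, its necessity for general service times was proved in \cite{AMNS}, and partial stability goes back to \cite{AMS}. General retrial times have been treated for one orbit, see \cite{CPP,Kernane} and the references there. It has long been observed that the relative phase of periodic sources can bias the sharing of a resource \cite{FJ}. Random fluid limits were used for stability analysis in \cite{FK}, and the passage from random multipliers to power tails is classical \cite{Kesten}. The form of our criterion is that of MacPhee, Menshikov, Petritis and Popov \cite{MMPP1,MMPP2}. They found open sets of null recurrence in polling systems whose service parameters are redrawn at each visit. To the best of our knowledge, such behaviour has not been established for a retrial system with constant retrial rates.

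\section{System description}\label{sec:desc}

The inputs are Poisson with rates $\lambda_1,\lambda_2>0$, and service times are exponential with rate $\mu$. Put
$$
\lambda=\lambda_1+\lambda_2,\qquad \rho=\lambda/\mu,\qquad c=\lambda+\mu .
$$
Fix $h>0$ and $p_1,p_2\in(0,1]$, and write $\bar p_k=1-p_k$. A retrial time of orbit $k$ equals $nh$ with probability $p_k\bar p_k^{\,n-1}$, $n\ge1$, so that $\alpha_k=p_k/h$. For $p_k<1$ this is an exponential time rounded up to a multiple of $h$, and for $p_k=1$ it is the constant $h$. A retrial time starts when a customer joins an empty orbit, and after each attempt that leaves the orbit non-empty. It runs whatever the state of the server. An attempt succeeds if the server is idle.

Equivalently, an orbit that becomes non-empty at time $t$ has \emph{ticks} at $t+h,t+2h,\dots$ until it empties, and orbit $k$ makes an attempt at each tick with probability $p_k$. There is no global clock. Throughout, $j=3-k$ denotes the class other than $k$. If both orbits are non-empty, the \emph{lag} of orbit $k$ is the time $u$ from a tick of orbit $j$ to the next tick of orbit $k$. The lag of orbit $j$ is then $h-u$. Simultaneous ticks have probability zero.

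Let $X^{(k)}(t)$ be the size of orbit $k$, and let $X(t)=X^{(1)}(t)+X^{(2)}(t)$. At time $0$ a customer enters the empty system. The system regenerates whenever a successful attempt leaves both orbits empty. Let $T$ be the regeneration period. The system is \emph{ergodic} if $\E T<\infty$, \emph{transient} if $\P(T=\infty)>0$, and \emph{null recurrent} otherwise. A finite $T$ is an arrival instant plus a multiple of $h$, so its law is absolutely continuous. Hence, in the ergodic case, $X(t)$ has a limit $X$ in distribution (Theorem~A in Appendix~A).

We write $C$ and $\eps$ for positive constants that may change from line to line. They may depend on the parameters and on the order of a moment, but not on lags or initial states.

\subsection{Drifts at a fixed lag}

In the \emph{saturated system} both orbits have an unlimited supply of customers. Start it with a busy server, just after a tick of orbit $k$, whose lag is $u$. Let $N_i(t)$ be the number of blocked class-$i$ arrivals in $(0,t]$ minus the number of successful attempts of orbit $i$. Define
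\begin{gather}
q(t)=\frac{\mu}{c}\,(1-e^{-ct}),\qquad D=1-\bar p_1\bar p_2e^{-ch},\qquad \beta=\frac{p_1p_2}{hD},\notag\\
\theta_k(u)=\frac{p_k\bar p_j\,q(h)}{hD}+\beta q(u),\qquad
d_k(u)=\frac{\lambda_k}{c}\big(\lambda+\theta_k(u)+\theta_j(h-u)\big)-\theta_k(u).\label{drift}
\end{gather}
Since $q'>0$ and $\lambda_k<c$, we have $d_k'<0$ on $[0,h]$. Also,
\begin{equation}\label{sum}
d_k(u)+d_j(h-u)=-\frac{\mu}{c}\big(\theta_k(u)+\theta_j(h-u)-\lambda\rho\big).
\end{equation}

\begin{lemma}\label{l:drift}
Every moment of
$$
\Delta=\sup_{t\ge0}\frac{|N_k(t)-d_k(u)t|+|N_j(t)-d_j(h-u)t|}{(1+t)^{2/3}}
$$
is bounded uniformly in $u\in(0,h)$.
\end{lemma}

\begin{proof}
Just after any attempt, successful or not, the server is busy. Between attempts its state is a Markov chain with rates $\lambda$ and $\mu$. So an attempt made $t$ time units after the previous one succeeds with probability $q(t)$. For an attempt of orbit $k$ in the long run, this distance is $u+nh$ with probability $(\bar p_1\bar p_2)^np_j$, and $(n+1)h$ with probability $(\bar p_1\bar p_2)^n\bar p_jp_k$, $n\ge0$. Summation gives the success probability $(\bar p_jq(h)+p_jq(u))/D$. Thus the successes of orbit $k$ have rate $\theta_k(u)$.

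The fraction $P_B$ of busy time satisfies $\mu P_B=\lambda(1-P_B)+\theta_k(u)+\theta_j(h-u)$, and class-$k$ arrivals are blocked at rate $\lambda_kP_B$. Hence $N_k(t)/t\to d_k(u)$, and likewise $N_j(t)/t\to d_j(h-u)$.

The increments of $N_i$ regenerate at the attempts of orbit $i$. The length of a cycle and the number of arrivals in it have exponential tails, uniformly in $u$, and at most $t/h+2$ cycles meet $[0,t]$. Apply the Burkholder inequality to the centred cycle increments. It shows that the supremum over $[0,t]$ of the numerator of $\Delta$ has $L^m$-norm at most $C(1+t)^{1/2}$, for each $m\ge2$. It remains to sum over dyadic $t$.
\end{proof}

We shall use two conditions on the drifts, \emph{switching} and \emph{growth}:
\begin{itemize}
\item[(S)] $d_1(0)>0$, $d_2(0)>0$, and $d_1(w)<0$, $d_2(h-w)<0$ for some $w\in(0,h)$;
\item[(G)] $d_1(w)>0$, $d_2(h-w)>0$ for some $w\in(0,h)$.
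\end{itemize}
Write $w_1=w$ and $w_2=h-w$. Under (S), $d_k$ has a unique zero $u_k\in(0,w_k)$, and there is $\delta>0$ such that
\begin{equation}\label{delta}
d_k(u)\le-\delta\ \text{ for } u\ge w_k,\qquad d_j(h-u)\le-\delta\ \text{ for } u\le w_k .
\end{equation}

Sampled at the attempts of orbit $k$, the process $N_k$ is a random walk. Its step $\xi_k(u)$ is at least $-1$ and has mean $d_k(u)h/p_k$. The step takes each of the values $0$ and $1$ with probability at least $\eps$, since a service may outlast the first tick. Let $z_k(u)$ be the probability that the walk ever hits $-1$. This is the least fixed point in $[0,1]$ of $z\mapsto\E z^{\xi_k(u)+1}$, and
\begin{equation}\label{z}
z_k(u)<1\quad\text{if and only if}\quad d_k(u)>0 .
\end{equation}

\subsection{Selection of the lag}

Assume (S). We say that the system is in \emph{phase} $\phi=(k,v)\in\{1,2\}\times[0,h)$ if the server is busy, orbit $k$ is empty, and the next tick of orbit $j$ is due in $h-v$ time units. The \emph{half-saturated system} starts in this phase, with an unlimited supply in orbit $j$ only. Orbit $k$ then alternates between empty periods, called \emph{gaps}, and non-empty periods, called \emph{spells}. During a spell the system evolves as the saturated one. A spell with lag $u$ is finite with probability $z_k(u)$, and then it ends in phase $(k,u)$.

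Two class-$k$ arrivals with no service completion between them end a gap. The length of a gap therefore has a density between $\lambda_ke^{-(\lambda_k+\mu)t}$ and $Ce^{-\eps t}$. A gap of length $t$ that starts in phase $(k,v)$ produces the lag $(v+t)\bmod h$. So the density $K_k(v,u)$ of this lag satisfies $\eps\le K_k\le C$. By (\ref{z}), $\int_0^h(1-z_k(u))\,du>0$. Hence the number $\nu$ of spells satisfies
\begin{equation}\label{nu}
\P(\nu>n)\le(1-\eps)^n,
\end{equation}
and the last spell is infinite. Let $m_k(v,u)\,du$ be the expected number of spells with lag in $du$. Then $K_k\le m_k\le C\,\E\nu$, so the lag $U$ of the last spell has the density
\begin{equation}\label{dens}
m_k(v,u)\,(1-z_k(u)),\quad 0<u<u_k,\qquad\text{where }\ \eps\le m_k\le C .
\end{equation}

At lag $u<u_k$, orbit $k$ gains on average
$$
M_k(u)=\frac{d_k(u)}{-d_j(h-u)}
$$
customers for each customer lost by orbit $j$. By (\ref{delta}),
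\begin{equation}\label{Mlin}
\eps(u_k-u)\le M_k(u)\le C(u_k-u).
\end{equation}
Put $M=M_k(U)$ and $\hat\phi=(j,h-U)$. From (\ref{dens}) and (\ref{Mlin}), for every $x>0$,
\begin{equation}\label{Mfacts}
M\le C,\qquad \P_\phi(M\le x)\le Cx,\qquad \inf_\phi\P_\phi(M\le x)>0 .
\end{equation}
For $s\ge0$, define an operator on bounded measurable functions of the phase by
$$
Q_sf(\phi)=\E_\phi\big[M^sf(\hat\phi)\big],
$$
and let $r(s)$ be its spectral radius. By (\ref{dens}), the square of the Markov kernel $(I+Q_0)/2$ satisfies Doeblin's condition, so $Q_0$ has a unique invariant law. Let $\gamma$ be the mean of $\E_\phi\log M$ under this law.

\begin{lemma}\label{l:PF}
Assume {\rm(S)} and let $s>0$.
\begin{itemize}
\item[\rm(a)] There is a function $f_s$ with $1\le f_s\le C$ and $Q_sf_s=r(s)f_s$.
\item[\rm(b)] There is a function $g$ with $1\le g\le C$ and $\E_\phi[\log M+g(\hat\phi)]=\gamma+g(\phi)$.
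\item[\rm(c)] We have $e^{s\gamma}\le r(s)$, and $r(\vartheta s)<r(s)^\vartheta$ for $0<\vartheta<1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{dens}), Theorem~C applies to $Q_s^2$ on $\{1\}\times[0,h)$. Let $f$ be the resulting eigenfunction, with eigenvalue $r^2$, and extend it to $\{2\}\times[0,h)$ as $Q_sf/r$. Then $Q_sf=rf$. Since $f$ is bounded away from $0$ and $\infty$, we have $r=r(s)$.

(b) The function $\ell(\phi)=\E_\phi\log M-\gamma$ is bounded by (\ref{Mfacts}) and has invariant mean zero. Take $g=\frac12\sum_{n\ge0}((I+Q_0)/2)^n\ell$ and add a constant.

(c) The ratio $R=M^sf_s(\hat\phi)/(r(s)f_s(\phi))$ has mean $1$, so $\E_\phi\log R\le0$. Averaging over the invariant law gives the first claim. By strict concavity,
\begin{equation}\label{jensen}
x^\vartheta\le1+\vartheta(x-1)-\eps\,\1(x\le1/2),\qquad x\ge0 .
\end{equation}
With (\ref{Mfacts}) this gives $\E_\phi R^\vartheta\le1-\eps$. Thus $Q_{\vartheta s}f_s^\vartheta\le(1-\eps)r(s)^\vartheta f_s^\vartheta$, which proves the second claim.
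\end{proof}

\section{Stability criterion}\label{sec:crit}

\subsection{The embedded Markov chain and the underlying process}

We return to the original system, still under (S). Suppose that it is in phase $\phi=(k,v)$, with $y\ge1$ customers in orbit $j$. A \emph{sweep} lasts until the time $\sigma$ at which orbit $j$ first empties. Let $A$ be the number of arrivals during the sweep, and let $Y'=X^{(k)}(\sigma)$. If $Y'=0$, the system regenerates. Otherwise it is in a new phase $\phi'$, and the next sweep begins. Up to time $\sigma$ the system coincides with the half-saturated one, and we construct the two on the same probability space.

\begin{lemma}\label{l:sweep}
Assume {\rm(S)}. Then $\E(\sigma+A)^m\le Cy^m$ for each $m>0$. Moreover, for large $y$ there is an event $\Omega_y$ with $\P(\Omega_y^c)\le Cy^{-1/8}$ on which
$$
\phi'=\hat\phi,\qquad M\ge y^{-1/8},\qquad \Big|\frac{Y'}{My}-1\Big|\le Cy^{-1/8},
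$$
and on which $\min_iX^{(i)}(t)\le y^{3/4}$ for at most $Cy^{7/8}$ time units of the sweep.
\end{lemma}

\begin{proof}
We work in the half-saturated system, and let $N_j(t)$ be the net input of orbit $j$ since time $0$.

\emph{Step 1: orbit $j$ drains at a linear rate.} Let $\Delta_i$ be the variable of Lemma~\ref{l:drift} for the $i$th spell, with the supremum taken over that spell only. We claim that $N_j(t)+\delta t/2$ rises above its value at the start of this spell by at most $C(1+\Delta_i^3)$ during the spell. If the lag is at most $w_k$, this follows from the second inequality in (\ref{delta}). If the lag exceeds $w_k$, the first inequality shows that the spell lasts at most $C(1+\Delta_i^3)$, and the claim follows again. During a gap the rise is at most the number of arrivals plus $\delta$ times the length of the gap.

Conditionally on $\nu\ge i$, all these quantities for the $i$th gap and spell have bounded moments. By Minkowski's inequality and (\ref{nu}), their sum over $i\le\nu$ has $L^m$-norm at most $C\sum_i\P(\nu\ge i)^{1/m}\le C$, for $m\ge1$. Thus $\Delta_\nu$ and
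$$
\zeta=\sup_{t\ge0}\big(N_j(t)+\delta t/2\big)
$$
have bounded moments of all orders. Now $\sigma\le2(y+\zeta)/\delta$. Also, $A-2\lambda\sigma$ is at most the all-time maximum of a rate-$\lambda$ Poisson process minus $2\lambda t$, which has an exponential tail. This proves the moment bound.

\emph{Step 2: the last spell starts early.} By Theorem~B, a spell ends at its $n$th attempt with probability at most $Cn^{-3/2}$, whatever its lag. Its length then exceeds $2nh/p_k$ by at most the maximum of the random walk whose steps are the retrial times minus $2h/p_k$. This maximum has an exponential tail. So the length of a spell, set to zero when it is infinite, has a bounded moment of order $1/3$. By subadditivity of $x^{1/3}$ and (\ref{nu}), the starting time $t_*$ of the last spell satisfies $\E t_*^{1/3}\le C$.

\emph{Step 3: the linear approximation.} Put
$$
\Omega_y=\{t_*\le y^{1/2},\ \zeta\le y^{1/2},\ \Delta_\nu\le y^{1/12},\ M\ge y^{-1/8}\}.
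$$
Steps 1 and 2 and (\ref{Mfacts}) give $\P(\Omega_y^c)\le Cy^{-1/8}$. An orbit loses at most one customer per tick. So on $\Omega_y$, for large $y$, we have $|N_j(t_*)|\le Cy^{1/2}$ and $t_*<h(y-1)\le\sigma\le Cy$. Hence $\phi'=\hat\phi$, and for $t_*\le t\le\sigma$,
\begin{align*}
X^{(j)}(t)&=y+d_j(h-U)(t-t_*)+O(y^{3/4}),\\
X^{(k)}(t)&=d_k(U)(t-t_*)+O(y^{3/4}).
\end{align*}
Here $d_j(h-U)\le-\delta$ and $d_k(U)\ge\delta M\ge\delta y^{-1/8}$, which gives the last assertion of the lemma. Taking $t=\sigma$ gives $Y'=My+O(y^{3/4})$, which completes the proof.
\end{proof}

A regeneration period starts with a stage in which both orbits are empty. This stage has finite mean length, and it is followed by successive sweeps. The initial states $(Y_n,\phi_n)$, $n\ge0$, of these sweeps form a Markov chain with $Y_0=1$, which we stop when $Y_n=0$. For every $L$ there is $\eps_L>0$ such that
\begin{equation}\label{irr}
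\P_{y,\phi}(Y'=0)\ge\eps_L,\qquad \P_{y,\phi}(Y'>L)\ge\eps_L\qquad(1\le y\le L).
\end{equation}
For the first bound, require that nobody arrives, every tick gives an attempt, and every service ends within time $h/3$, until the orbits are empty. This empties the orbits in bounded time from any state with $1\le X(t)\le L$. For the second bound, let the current service last between $2h$ and $3h$. Let exactly $2L+2$ customers arrive during it, all of class $k$, with the first one producing a lag in $(h/3,2h/3)$. Then proceed as before. All later attempts succeed, so $Y'>L$.

By (\ref{irr}), the number of $n$ with $1\le Y_n\le L$ has finite mean. In particular, almost surely $Y_n$ either hits $0$ or tends to infinity.

\subsection{Classification under the switching condition}

\begin{theorem}\label{th:crit}
Assume {\rm(S)}.
\begin{itemize}
\item[\rm(a)] The system is ergodic if and only if $r(1)<1$. In this case, for $s>0$, we have $\E X^s<\infty$ if and only if $r(s+1)<1$.
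\item[\rm(b)] The system is null recurrent if and only if $r(1)\ge1$ and $\gamma\le0$.
\item[\rm(c)] The system is transient if and only if $\gamma>0$. In this case, almost surely, $X(t)\to\infty$ and each orbit is emptied infinitely often.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that, for $s>0$,
\begin{equation}\label{key}
\E\sum_{n\ge0}Y_n^s<\infty\quad\text{if and only if}\quad r(s)<1 .
\end{equation}
Put $V(y,\phi)=y^sf_s(\phi)$, with $V=0$ for $y=0$. Let $V_n=V(Y_n,\phi_n)$ and $R=V(Y',\phi')/V(y,\phi)$. Since $Y'\le A$, the ratio $R$ has bounded moments. Lemma~\ref{l:sweep}, the Cauchy--Schwarz inequality and (\ref{Mfacts}) give, for large $y$,
\begin{equation}\label{ratio}
\E R=r(s)+O(y^{-1/16}),\qquad \P(R\le1/2)\ge\eps .
\end{equation}
If $r(s)<1$, then for some $L$ we have $\E V_{n+1}\le(1-\eps)\E V_n+C\,\P(1\le Y_n\le L)$. Summing over $n$ shows that the series in (\ref{key}) converges.

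Now let $r(s)\ge1$. Choose $\vartheta\in(0,1)$ with $s(1-\vartheta)<1/16$, and put $\psi(x)=x-x^\vartheta$. By (\ref{jensen}) and (\ref{ratio}), with $V=V(y,\phi)$,
$$
\E\psi(VR)-\psi(V)\ge(V-\vartheta V^\vartheta)(\E R-1)+\eps V^\vartheta\ge-CVy^{-1/16}+\eps V^\vartheta\ge0
$$
for all $y$ above some $L$. Let $\tau=\min\{n\ge1:Y_n\le L\}$. If the series in (\ref{key}) converged, then $\tau$ would be finite, and $\psi(V_{n\wedge\tau})$, $n\ge1$, would be a submartingale dominated by the integrable variable $\sum_nV_n$. This would give $\psi(V_1)\le CL^s$ almost surely. But $Y_1$ is unbounded by (\ref{irr}), so (\ref{key}) is proved.

For $s\ge0$, a sweep satisfies
$$
\frac{h(y-1)^{s+1}}{s+1}\le\E_{y,\phi}\int_0^\sigma X(t)^s\,dt\le Cy^{s+1}.
$$
The lower bound holds because an orbit loses at most one customer per tick. The upper bound follows from $X(t)\le y+A$ and Lemma~\ref{l:sweep}. The number of sweeps with $Y_n=1$ has finite mean. So (\ref{key}) and Theorem~A give (a), the case $s=0$ being the statement about $\E T$.

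We turn to recurrence. Put $W=\log y+g(\phi)$, with $W=1$ for $y=0$. Let $W'$ be its value after the sweep, and let $\eta=W'-W$. On $\Omega_y$,
$$
\eta=\log M+g(\hat\phi)-g(\phi)+O(y^{-1/8}),
$$
and $|\eta|\le W/2$ for large $y$. Lemma~\ref{l:PF}(b) and (\ref{Mfacts}) give
$$
\E[\eta;\Omega_y]=\gamma+O(y^{-1/16}),\qquad \eps\le\E[\eta^2;\Omega_y]\le C .
$$
On $\Omega_y$ we use $\log(1+x)\le x-x^2/4$ and $(1+x)^{-1}\le1-x+2x^2$, valid for $|x|\le1/2$. Off $\Omega_y$ we use $\log W'-\log W\le C+Y'/y$ and $1/W'\le1$. This yields
\begin{align*}
\E\log W'-\log W&\le\gamma W^{-1}-\eps W^{-2}+O(y^{-1/16}),\\
\E(1/W')-1/W&\le-\gamma W^{-2}+CW^{-3}+O(y^{-1/16}).
\end{align*}
If $\gamma\le0$, then $\log W$ is a non-negative supermartingale while $Y_n$ stays above some $L$. So $\P(Y_n\to\infty)=0$, the chain hits $0$, and $T<\infty$ almost surely. If $\gamma>0$, then $1/W$ is such a supermartingale. The probability of ever reaching $[0,L]$ from $y>L$ is then at most $(\log L+C)/\log y$, which is below $1$ for large $y$. By (\ref{irr}), $\P(T=\infty)>0$. This proves the equivalences in (b) and (c).

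In the transient case there is a last regeneration. It is followed by infinitely many finite sweeps, which empty the two orbits in turn. If $X(t)\le L$ held at arbitrarily large times, the argument for the first bound in (\ref{irr}) would force another regeneration. Hence $X(t)\to\infty$.
\end{proof}

We next show that the following three regimes do occur.
\begin{itemize}
\item[(H)] \emph{Heavy tails.} The system is ergodic, $\E X^{s_1}<\infty$ and $\E X^{s_2}=\infty$. Here $0<s_1<s_2$ are arbitrary prescribed numbers.
\item[(N)] \emph{Null recurrence.}
\item[(O)] \emph{Oscillation.} The system is transient, and almost surely $X(t)\to\infty$ while each orbit is emptied infinitely often.
\end{itemize}

\begin{lemma}\label{l:path}
Fix $\lambda_1,\lambda_2,\mu$, and let $(h,p_1,p_2)$ move along a continuous path indexed by a compact interval. Suppose that
\begin{itemize}
\item[\rm(i)] condition {\rm(S)} holds at every point except the last;
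\item[\rm(ii)] at the first point, $d_1(u)+d_2(h-u)<0$ for all $u\in(0,h)$;
\item[\rm(iii)] at the last point, $d_1(w)=d_2(h-w)=0$ for some $w\in(0,h)$.
\end{itemize}
Then each of {\rm(H), (N), (O)} holds throughout a neighbourhood of some point of the path.
\end{lemma}

\begin{proof}
Condition (S) is open, and under it $r(s)$ and $\gamma$ are continuous in the parameters (Appendix~B). At the first point $M<1$, so (\ref{Mfacts}) gives $r(s)<1$ for all $s>0$.

We claim that $\gamma>0$ near the last point. At that point put $b_1=-1/d_1'(w)$, $b_2=-1/d_2'(h-w)$ and $\Psi(u)=b_1d_1(u)+b_2d_2(h-u)$. Then $\Psi(w)=\Psi'(w)=0$. By (\ref{drift}),
$$
\Psi(u)=\mathrm{const}-\beta\big(B_1q(u)+B_2q(h-u)\big),\qquad B_k=b_k-\frac{b_1\lambda_1+b_2\lambda_2}{c}.
$$
The larger of $B_1,B_2$ is positive because $\lambda<c$, and $\Psi'(w)=0$ forces the two to have the same sign. As $q$ is strictly concave, $\Psi$ is strictly convex. Therefore $\Psi(u)>0$ for $u\ne w$.

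Now let the parameters approach the last point, with $b_1,b_2$ and $w$ kept fixed. Then $u_k\to w_k$, and for each $u<w_k$ the quantity $\widetilde M_k(u)=b_kM_k(u)/b_j$ has a limit greater than $1$. The classes alternate under $Q_0$, so $\gamma$ is also the invariant mean of $\E_\phi\log\widetilde M_k(U)$.

The integral $\int_0^h(1-z_k)\,du$ is continuous and positive along the whole path. Hence the bounds (\ref{dens}) are uniform along it. So is the lower bound in (\ref{Mlin}), which does not involve $\delta$. By uniform integrability, the negative part of $\log\widetilde M_k(U)$ has mean tending to $0$, uniformly in $\phi$. By Fatou's lemma, the mean of the positive part stays bounded away from $0$. This proves the claim, and with it the assertion on (O).

Let $0<s'<s<s''$. Near the last point $r(s)\ge e^{s\gamma}>1$, so $r(s)=1$ somewhere on the path. There $r(s')<1<r(s'')$ by Lemma~\ref{l:PF}(c), and these inequalities persist in a neighbourhood. By Lemma~\ref{l:PF}(c) and Theorem~\ref{th:crit}, the choice $(s',s'')=(1+s_1,1+s_2)$ gives (H), and the choice $(s',s'')=(1/2,1)$ gives (N).
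\end{proof}

\subsection{Rounded exponential retrial times}

For $\rho<1$ the region (\ref{old}) is the quadrant $\alpha_k>\alpha_k^*$, $k=1,2$, where $\alpha_k^*=\lambda_k\rho/(1-\rho)$. An arbitrarily fine rounding of the retrial times produces all three regimes near its corner.

\begin{theorem}\label{th:round}
Let $\rho<1$, and let $\mathcal N$ be a neighbourhood of $(\alpha_1^*,\alpha_2^*)$. For every sufficiently small $h$, each of {\rm(H), (N), (O)} holds on a non-empty open set of retrial rates $(\alpha_1,\alpha_2)\in\mathcal N$.
\end{theorem}

\begin{proof}
For $\eta\in[0,1]$, and with $p_k=h\alpha_k$, consider the equations
\begin{equation}\label{ift}
\alpha_k\big(1-(1-\eta)h\alpha_j\big)\frac{q(h)}{D}=\lambda_k\rho,\qquad k=1,2 .
\end{equation}
They extend smoothly to $h=0$, where they read $\mu\alpha_k/(c+\alpha_1+\alpha_2)=\lambda_k\rho$. This system is solved by $(\alpha_1^*,\alpha_2^*)$, and its Jacobian determinant $\mu^2c/(c+\alpha_1+\alpha_2)^3$ is not zero. By the implicit function theorem, for small $h$ the equations (\ref{ift}) have a solution in the interior of $\mathcal N$ that is continuous in $\eta\in[0,1]$ and has $0<p_k<1$.

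Put $x=\eta q(h)$. Then (\ref{ift}) says that $\theta_k(u)=\lambda_k\rho+\beta(q(u)-x)$, so
$$
d_k(u)=\beta\Big[\frac{\lambda_k}{c}\big(q(u)+q(h-u)-2x\big)-\big(q(u)-x\big)\Big].
$$
Let $x$ increase from $q(h)/2$ to $q(h/2)$. We have $2\lambda_k<c$, because $\rho<1$, and
$$
d_k(0)=\beta\Big[\frac{\lambda_k}{c}q(h)+\Big(1-\frac{2\lambda_k}{c}\Big)x\Big],\qquad
d_k(h/2)=-\beta\Big(1-\frac{2\lambda_k}{c}\Big)\big(q(h/2)-x\big).
$$
So conditions (i) and (iii) of Lemma~\ref{l:path} hold with $w=h/2$. Condition (ii) follows from (\ref{sum}), since $q(u)+q(h-u)>q(h)$ for $0<u<h$.
\end{proof}

\subsection{Deterministic retrial times}

Let $p_1=p_2=1$, so that $\theta_k(u)=q(u)/h$. Set $q^{-1}=\infty$ on $[\mu/c,\infty)$. For $\rho<1$, define $h_0$ and $h_1$ as the positive roots of
$$
q^{-1}(\lambda\rho h_0)=h_0,\qquad q^{-1}(\lambda_1\rho h_1)+q^{-1}(\lambda_2\rho h_1)=h_1 .
$$
Both left-hand sides vanish at $0$, have slope $\rho^2<1$ there, are strictly convex and blow up at a finite point. So the roots exist and are unique. Strict superadditivity of $q^{-1}$ gives $h_0<h_1$.

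\begin{theorem}\label{th:det}
Let both retrial times equal $h$. If $\rho\ge1$, then {\rm(G)} holds. If $\rho<1$, then {\rm(G)} holds for $h>h_1$, while {\rm(S)} holds for $h<h_1$, so that Theorem~\ref{th:crit} applies. Moreover, for $\rho<1$:
\begin{itemize}
\item[\rm(a)] if $h\le h_0$, the system is ergodic and $X$ has all moments;
\item[\rm(b)] if $h_0<h<h_1$, the system is not ergodic or some moment of $X$ is infinite;
\item[\rm(c)] each of {\rm(H), (N), (O)} holds on a non-empty open subinterval of $(h_0,h_1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\theta_k(0)=0$, we always have $d_k(0)>0$. There are unique $w\in(0,h)$ and $x>0$ with $q(w)=\lambda_1xh$ and $q(h-w)=\lambda_2xh$. For them (\ref{drift}) gives
$$
d_k(w_k)=\frac{\lambda_k\mu}{c}(\rho-x),\qquad k=1,2 .
$$
Thus (S) holds if $x>\rho$, and (G) holds if $x<\rho$. From $q(t)<\mu t$ we get $x<1/\rho$, which settles the case $\rho\ge1$. For $\rho<1$, the identity $q^{-1}(\lambda_1xh)+q^{-1}(\lambda_2xh)=h$ shows that $x-\rho$ has the sign of $h_1-h$.

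If $h\le h_0$, then $q(u)+q(h-u)>q(h)\ge\lambda\rho h$ for $0<u<h$, so (\ref{sum}) is negative. Hence $M<1$ and $r(s)<1$ for all $s>0$, which gives (a). If $h_0<h<h_1$, then (\ref{sum}) is positive at $u=0$. So $M_k(0)>1$ for both $k$, and (\ref{dens}) gives $r(s)\to\infty$ as $s\to\infty$. This proves (b). For (c), apply Lemma~\ref{l:path} to the path $h\in[h_0,h_1]$.
\end{proof}

Under (G) the system is transient, as the next section shows. The classification of the deterministic case is thus complete apart from the single value $h=h_1$, which we leave open.

\section{Partial stability}\label{sec:part}

With exponential retrial times, Theorem~2 of \cite{AMN} shows that orbit 1 can stay tight while orbit 2 diverges. For example, whatever the retrial rates, this happens when $\lambda_2>\mu$ and $\lambda_1$ is small enough. Under (S) or (G) it cannot happen.

\begin{theorem}\label{th:part}
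Under {\rm(G)} the system is transient, and both orbits tend to infinity almost surely. Under {\rm(S)}, if the system is not ergodic, then for every $L$,
\begin{equation}\label{ces}
\lim_{t\to\infty}\frac1t\int_0^t\P\big(\min_iX^{(i)}(t')\le L\big)\,dt'=0 .
\end{equation}
In particular, let both retrial times equal $h$, with $h\ne h_1$ if $\rho<1$. Then either the system is ergodic or neither orbit is tight.
\end{theorem}

\begin{proof}
Assume (G). Let $J$ be an interval of lags of orbit 1, around $w$, on which both drifts are at least $\eps$. By Lemma~\ref{l:drift} there is $L$ such that, for every lag in $J$, both net inputs of the saturated system stay above $-L$ forever with probability at least $1/2$.

Whenever an orbit is emptied, the server is busy. With probability bounded away from zero, this service lasts until the new lag has fallen in $J$, each orbit has received $L$ customers, and orbit 1 has had one more tick. Then, with probability at least $1/2$, no orbit is ever emptied again. So almost surely there are only finitely many emptyings. An empty orbit is always refilled, and hence from some time on both orbits are non-empty and the lag is constant. Each lag is drawn at a stopping time, and by (\ref{z}) a lag at which some drift is non-positive is almost surely abandoned. So both drifts are positive at the final lag, and both orbits grow linearly.

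Now assume (S), and call a time $t'$ \emph{low} if $\min_iX^{(i)}(t')\le L$. By Lemma~\ref{l:sweep} and the Cauchy--Schwarz inequality, the expected low time in a sweep that starts with $y$ customers is $O(y^{15/16})$. Given $\eta>0$, it is therefore at most $\eta y+C'\1(y\le L')$, for suitable $C'$ and $L'$.

Sum this bound over the sweeps that start in $[0,t]$. A customer who is in orbit at the start of a sweep leaves the orbit during that sweep. So the values of $y$ add up to at most the number of arrivals in $[0,t]$, and the first terms contribute at most $\eta\lambda t$. The second terms, and the stage with both orbits empty, have a finite expected total in each regeneration period. Since $\E T=\infty$, the expected number of periods that start in $[0,t]$ is $o(t)$. Hence the upper limit in (\ref{ces}) is at most $\eta\lambda$, and $\eta$ is arbitrary.

The last assertion follows from Theorem~\ref{th:det}.
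\end{proof}

\section{Comparison with known stability results}\label{sec:comp}

For deterministic retrial times, substituting $\alpha_k=1/h$ in (\ref{old}) gives
$$
h<\frac{1-\rho}{\rho\max(\lambda_1,\lambda_2)} .
$$
This condition is not necessary for ergodicity. Indeed, $q(t)>\mu t/(1+ct)$ implies $h_0>(1-\rho)/(\rho\lambda)$. So, for fixed $\lambda$ and $\mu$ and small $\lambda_2$, Theorem~\ref{th:det}(a) covers values of $h$ that violate the condition. Section~\ref{sec:ex} shows that the condition is not sufficient either.

The proof of (\ref{old}) in \cite{AMN} uses the classification of random walks in the quarter plane from \cite{FMM}. There the interior of the quadrant carries one drift vector. Here it carries the whole arc $(d_1(u),d_2(h-u))$, and a visit to an axis selects a point of this arc at random. Ergodicity is then decided by the mean of a product of multipliers, and recurrence by the mean of its logarithm. The two thresholds differ, and null recurrence fills the space between them.

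The same two thresholds appear in Theorem~1.1 of \cite{MMPP2}, whose function $k(s)$ corresponds to our $r(s)$. In that model the multipliers are independent, and they come from redrawing the parameters. In ours the parameters are fixed, and the law (\ref{dens}) is generated by the dynamics. Our multipliers are scalar, and Theorem~\ref{th:crit} also covers the critical cases $\gamma=0$ and $r(s)=1$, which that theorem leaves aside. Foss \cite[Section~5]{Foss} conjectured a null recurrent set of positive measure for a two-server polling system with fixed parameters. Theorem~\ref{th:round} exhibits this phenomenon in another model and does not address that conjecture.

Our examples rely on the common step $h$ of the two retrial distributions. We make no claim about non-lattice retrial times, or about parameters that satisfy neither (S) nor (G).

\section{An explicit example}\label{sec:ex}

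In light traffic the limits of $r(1)$ and $\gamma$ are one-dimensional integrals. They show that the new regimes can lie well inside the region (\ref{old}).

\begin{theorem}\label{th:ex}
Let $\mu=1$ and $\lambda_1=\lambda_2=\rho/2$, and let both retrial times equal $h=2a/\rho^2$, where $a\in(0,1)$ is fixed. For all sufficiently small $\rho$, condition {\rm(\ref{old})} holds, and the system is
\begin{itemize}
\item ergodic, if $a<0.6$;
\item null recurrent, if $0.61\le a\le0.62$;
\item transient, in regime {\rm(O)}, if $a\ge0.7$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (\ref{old}) reads $a<1-\rho$. Let $\rho\to0$ and write $x=1-e^{-u}$. By (\ref{drift}), $hd_k(u)=a-x+o(1)$ uniformly in $u\in[0,h]$. So (S) holds with $w=h/2$, the zeros $u_k$ tend to $-\log(1-a)$, and $M_k(u)\to(a-x)/(1-a)$. Also $-hd_k'(u)\ge q'(u)/2$, so the lower bound in (\ref{Mlin}) is uniform in $\rho$.

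\emph{The escape probability.} Let $B$ be the busy time between two ticks of orbit $k$ in the saturated system. In this interval the server state is a two-state chain that is set to busy at two fixed instants. Hence $\E B=\rho h/c+O(1)$ and $\mathrm{Var}\,B\le2\E B$, so $\lambda_kB\to a$ in probability. Given the server path, the number of blocked class-$k$ arrivals is Poisson with mean $\lambda_kB$. Therefore $\xi_k(u)$ converges in law to a Poisson$(a)$ variable minus an independent Bernoulli$(x)$ variable. For $0<x<a$, the fixed point equation for $z_k$ now gives $1-z_k(u)\to y(x)$, where $y(\cdot)$ is the inverse of
\begin{equation}\label{xy}
x(y)=\frac{(1-y)(e^{ay}-1)}{y}=a-\sum_{n\ge1}\Big(\frac{a^n}{n!}-\frac{a^{n+1}}{(n+1)!}\Big)y^n,\qquad0<y<1 .
\end{equation}

\emph{The law of the lag.} Let $\varphi$ be the density of the time of the first blocked class-$k$ arrival, when the server starts busy and there are no attempts. Then
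$$
\lambda_ke^{-(1+\lambda_k)t}\le\varphi(t)\le\lambda_k(1-q(t)).
$$
So $\varphi\le\lambda_k$, and $\varphi(t)/\lambda_k\to e^{-t}$ locally uniformly.

In the half-saturated system, let $\Theta$ be the expected number of ticks of orbit $j$ that fall in gaps. The server is busy just after each of them. Consider a spell with lag $u$ and the gap before it. Either this gap contains the instant $u$ time units before the spell, which is a tick of orbit $j$, or it started later. In the second case it started at time $0$ or at the end of a spell with a lag smaller than $u$. Thus
$$
0\le m_k(v,u)-\Theta\varphi(u)\le\lambda_k\Big(1+\int_0^um_k(v,u')\,du'\Big).
$$
The density (\ref{dens}) integrates to $1$, so the left inequality shows that $\Theta\lambda_k$ is bounded. By Gronwall's inequality, $m_k$ is then bounded on bounded intervals of $u$. On such intervals $m_k(v,u)=\Theta\lambda_ke^{-u}+o(1)$, uniformly in $v$. Hence $1-e^{-U}$ converges in total variation, uniformly in $\phi$, to a variable $Z$ whose density on $(0,a)$ is proportional to $y(x)$.

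The numbers $r(1)$ and $\gamma$ lie between the extreme values of $\E_\phi M$ and of $\E_\phi\log M$, respectively. By (\ref{Mlin}), $\log M$ is uniformly integrable. With $\Xi=1-Z/a$, we conclude that
\begin{equation}\label{lim}
r(1)\to\frac{a}{1-a}\,\E\Xi,\qquad \gamma\to\log\frac{a}{1-a}+\E\log\Xi .
\end{equation}

\emph{The constants.} By (\ref{xy}), $(a-x(y))/y$ increases from $a(1-a/2)$ to $a$. So the density of $\Xi$ on $(0,1)$ is proportional to $2t\,\omega(t)$, where $\omega$ decreases from $1/(1-a/2)$ to $1$. Comparison with the density $2t$ gives
$$
\E\Xi\le\frac23,\qquad-\frac1{2-a}\le\E\log\Xi\le-\frac12 .
$$
The first limit in (\ref{lim}) is therefore below $1$ for $a<0.6$. The second is negative for $a\le0.62$, since $\log(62/38)<0.49$. It is positive for $a\ge0.7$, since $\log\frac{a}{1-a}-\frac1{2-a}$ is increasing and exceeds $0.07$ at $a=0.7$.

Finally, the first limit exceeds $1$ if and only if $\E Z<2a-1$. For $0<t\le1$, the function $F(t)=(e^t-1)/t$ satisfies $F(t)\ge1+t/2+t^2/6$ and $F(t)^2\le1+t+t^2$. So for $0.61\le a\le0.62$,
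$$
\E Z=\frac{\int_0^1x(y)^2\,dy}{2\int_0^1x(y)\,dy}\le a\,\frac{1/3+a/12+a^2/30}{1+a/6+a^2/36}\le0.358\,a<2a-1 .
$$
Theorem~\ref{th:crit} now gives all three assertions.
\end{proof}

\section*{Appendix A}

We state the known results used above.

\medskip\noindent
{\bf Theorem A} (see \cite[Chapters V and VI]{Asmussen}). {\it Let $X(t)$ be a zero-delayed regenerative process with right-continuous paths and period $T$. If $T$ is absolutely continuous with finite mean, then $X(t)$ converges in distribution to a variable $X$, and $\E f(X)=\E\int_0^Tf(X(t))\,dt/\E T$ for $f\ge0$. If $\E T=\infty$, the expected number of regenerations in $[0,t]$ is $o(t)$.}

\medskip\noindent
{\bf Theorem B} (hitting time theorem \cite{HK} and Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov}). {\it Let $S_n$ be a random walk from $0$ with i.i.d.\ integer steps not less than $-1$. It first hits $-1$ at step $n$ with probability $\P(S_n=-1)/n$. If no value of the step has probability above $1-\eps$, then $\P(S_n=-1)\le C_0(\eps n)^{-1/2}$, where $C_0$ is an absolute constant.}

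\medskip\noindent
{\bf Theorem C} (Birkhoff \cite{Birkhoff}). {\it Let $\mathcal C$ be the cone of bounded measurable functions with positive infimum on a measurable space. Let $Q$ be a positive linear operator that maps $\mathcal C$ into itself, with $\sup Qf\le C\inf Qf$ for all $f\in\mathcal C$. Then $Q$ has an eigenfunction in $\mathcal C$.}

\section*{Appendix B}

We prove the continuity statements used in Lemma~\ref{l:path}. A change of the time unit alters neither $r(s)$ nor $\gamma$. So we take $h=1$ and vary the remaining parameters.

Two systems with close parameters can be coupled to agree on a fixed time interval with probability close to $1$, uniformly in lags and phases. Gaps and retrial times have exponential tails, locally uniformly in the parameters. So the law of $\xi_k(u)$ and the density $K_k(v,\cdot)$ are continuous in total variation, uniformly in $u$ and $v$. The generating function of $\xi_k(u)+1$ is strictly convex, so its least fixed point $z_k(u)$ is continuous in the parameters for each $u$. By bounded convergence, $z_k$ is continuous in $L^1$. So far (S) has not been used.

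Under (S), the law of $U$ is a sum over the number of spells. Each term is continuous in total variation, uniformly in $\phi$, because $K_k$ is bounded. The sum converges locally uniformly by (\ref{nu}). The function $M_k$, extended by zero beyond $u_k$, is continuous in the supremum norm. Hence $Q_s$ is continuous in the operator norm for every $s\ge0$. By the uniform integrability in (\ref{Mfacts}), $\E_\phi\log M$ is also continuous, uniformly in $\phi$.

Mark the objects for nearby parameters by a tilde, and keep $f_s$ and $g$ fixed. Then $\tilde r(s)$ lies between the infimum and the supremum of $\tilde Q_sf_s/f_s$. Likewise, $\tilde\gamma$ lies between the infimum and the supremum of $\tilde\E_\phi\log\tilde M+\tilde Q_0g(\phi)-g(\phi)$. By Lemma~\ref{l:PF}, these functions converge uniformly to $r(s)$ and $\gamma$, respectively.

\end{document}
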